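# A Shifted-Argmax Proof of the Boundary-Layer Expansion in Online Softmax Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax classifier trained by online SGD on hard teacher labels reduces its loss and its error as the inverse cube root of training time. Kühn, Thelge and Rosenow derived this law from an expansion of four observables at large student–teacher alignment. They proved the expansion by localizing Gaussian integrals near the decision boundaries. We give a short proof that needs no localization. A sample from the student's softmax is exactly the argmax of the teacher fields after an independent random shift. The probability that a class wins under two shifts is an integral of a product of normal distribution functions, and one first-order Taylor expansion of that product yields the whole theorem. The resulting bounds hold for every positive alignment and every residual variance, and they contain no logarithms. With three or more classes, the remainder orders for the loss and the alignment drift are optimal.

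## 1 Introduction

Learning curves of neural networks often follow power laws (Hestness et al., 2017; Kaplan et al., 2020). Many theories trace the exponents to the spectrum or the dimension of the data (Bahri et al., 2024). The softmax can also produce an exponent by itself: when the targets are sharply peaked, the loss decays with the one-third power of training time (Liu et al., 2026a).

Kühn et al. (2026) established such a law for both loss and classification error in a $K$-class teacher–student model with SGD noise. The state of their model consists of an alignment $D$ and a residual variance $\Delta$. Their main theorem gives the large-$D$ behavior of the two drifts, the error and the loss. Its proof reduces the problem to two classes near each decision boundary, and most of the effort goes into bounding what this reduction leaves out. We ask whether the theorem can be reached without the reduction.

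**Our contributions.** We prove the full expansion (Theorem 3) from one elementary lemma about the argmax of a shifted Gaussian vector (Lemma 2). The two proofs are in Appendices A.2 and A.3, and the equations of motion (Lemma 1) are rederived in Appendix A.1. Two supplements are not needed for the theorem: Proposition 4 computes the next term, and Lemma 5 and Corollary 6 recover the learning curves.

The idea is to average over the teacher first. Up to a common offset, the student logits are $Du+\sqrt\Delta\,z$, where $u$ holds the teacher fields and $z$ is independent Gaussian noise. With independent Gumbel noise $G$, a sample from the softmax is

$$
Y=\arg\max_a\Big(u_a+\frac{\sqrt\Delta\,z_a+G_a}{D}\Big).
$$

The large parameter now only sets the size of a small shift of $u$. The average over $u$ makes the winning probabilities smooth in that shift, with bounded derivatives, so Taylor's theorem applies everywhere.

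Throughout, $|x|$ is the Euclidean norm of $x\in\mathbb R^K$, $\bar x$ is the mean of its coordinates, and $x_{aj}:=x_a-x_j$. Brackets denote expectations. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants in $O_K(\cdot)$ depend on $K$ alone. At late times, $f\sim g$ means that $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

## 2 Related work

The closest work is Kühn et al. (2026). The model, the leading terms of Theorem 3, and the statements of Lemma 1, Lemma 5 and Corollary 6 are theirs. We also follow them in using Gaussian integration by parts to extract an exact factor $\Delta$ from the variance drift, and in relating the alignment drift to the derivative of the loss. Theirs is the only earlier proof of the full theorem that we know. Table 1 compares it with ours.

| | Kühn et al. (2026), Appendix A.3 | This paper |
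|---|---|---|
| Integration domain | Four regions, with cutoffs at scale $\log D$ | Not divided |
| Softmax | Approximated by a two-class logistic function | Represented exactly |
| Estimates | Gap densities, near-triple ties, noise tails, kernel tails | One Taylor remainder |
| Classification error | Separate small-noise argument | Same formula as the variance drift |
| Loss | Its own kernel and bounds | Integral of the alignment drift |
| Relative remainders at bounded $\Delta$ | Up to $(\log D)^3/D$ | $1/D$ |

*Table 1: The two proofs of the boundary-layer expansion.*

Liu et al. (2026a) obtain the $1/D$ loss law from a low-temperature expansion of the free energy. Liu et al. (2026b) extend it to other losses through the distribution of the top logit gap. Both analyses assume an aligned student, which here means $\Delta=0$, so they do not give the variance drift or the classification error. For binary perceptrons, one-third error laws appear in Biehl and Riegler (1994) and Sclocchi and Wyart (2024).

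Our tools come from discrete choice and sampling. The Gumbel representation of softmax is classical (McFadden, 1974; see also Maddison et al., 2014). Moulton and Jiang (2018) and Lorberbom et al. (2021) compute the probability that two argmaxes with shared Gumbel noise agree, by keeping the stricter of the two constraints on each competitor. We use that step with the Gaussian teacher fields as the shared noise. The fact that the slope of a maximum is read off from its maximizer underlies the Williams–Daly–Zachary theorem (see Sørensen and Fosgerau, 2020). Smoothing an argmax by noise is the basis of perturbed optimizers (Berthet et al., 2020). Our contribution is to combine these devices into a proof of the expansion, and we prove each in the form needed.

## 3 Online dynamics in terms of sampled labels

### 3.1 Model assumptions

We keep the assumptions of Kühn et al. (2026), with $K\ge2$ fixed.

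*(A1) Student.* Weights $J_1,\dots,J_K\in\mathbb R^N$ give logits $t_a=J_a\cdot\xi/\sqrt N$ and probabilities $p_a=e^{t_a}/\sum_je^{t_j}$.

*(A2) Teacher.* The vectors $T_1,\dots,T_K$ satisfy $T_a\cdot T_j/N=\delta_{aj}$ and give fields $u_a=T_a\cdot\xi/\sqrt N$.

*(A3) Labels.* The label is $y=\arg\max_au_a$. We write $g_a=\mathbf 1\{a=y\}-p_a$.

*(A4) Inputs.* Examples are independent, with $\xi\sim\mathcal N(0,I_N)$.

*(A5) Training.* Step $\mu$ uses $b$ fresh examples and learning rate $\eta$:

$$
J_a^{\mu+1}=J_a^\mu+\frac{\eta}{b\sqrt N}\sum_{i=1}^bg_a^i\,\xi^i .
$$

*(A6) Thermodynamic limit.* Time is $\alpha=\mu/N$, and $N\to\infty$ is taken first. The derivative of an overlap, marked by a dot, is the limit of $N$ times its expected change in one step.

*(A7) Class symmetry.* The overlap $J_a\cdot T_j/N$ equals $R$ for $a=j$ and $S$ otherwise. The overlap $J_a\cdot J_j/N$ equals $Q$ for $a=j$ and $C$ otherwise.

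**Assumption scope.** As in the original theorem, all statements concern the limiting flow of (A6), which is the standard description of online learning (Saad and Solla, 1995). They make no claim about late times at finite $N$.

### 3.2 Closure in three averages

The centered order parameters are $D=R-S$, $Q_{\rm eff}=Q-C$ and $\Delta=Q_{\rm eff}-D^2$. The classification error and the test loss are

$$
\epsilon_g=\Pr[\arg\max_at_a\ne y],\qquad \mathcal L_g=\langle-\log p_y\rangle .
$$

Given an example, let $Y$ and $Y'$ be independent samples from the student's distribution $p$. Define

$$
\begin{aligned}
U&=\langle u_y-u_Y\rangle=\langle g\cdot u\rangle,\\
V&=\Pr[Y\ne Y']=\langle1-|p|^2\rangle,\\
W&=\Pr[Y\ne y]=\langle1-p_y\rangle .
\end{aligned}
$$

**Lemma 1 (Closure).** *Under (A1)–(A7), $\Delta\ge0$, and $U,V,W,\epsilon_g,\mathcal L_g$ may be computed with*

$$
t=Du+\sqrt\Delta\,z,\qquad u,z\sim\mathcal N(0,I_K)\ \text{independent}. \tag{1}
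$$

*The order parameters obey*

$$
(K-1)\dot D=\eta U,\qquad (K-1)\dot\Delta=\frac{\eta^2}{b}(2W-V)-2\eta\Delta V . \tag{2}
$$

Appendix A.1 derives these equations from the update rule.

## 4 Small shifts of the teacher fields determine the expansion

**Shifted winners.** For $x\in\mathbb R^K$, let

$$
y(x)=\arg\max_a(u_a+x_a).
$$

This winner is almost surely unique, and $y(0)=y$. Its response to a shift is governed by the constant

$$
c_K=\int_{\mathbb R}\varphi(s)^2\,\Phi(s)^{K-2}\,ds .
$$

**Lemma 2 (Shifted winners).** *For $u\sim\mathcal N(0,I_K)$ and all $x,x'\in\mathbb R^K$,*

$$
\Pr[y(x)\ne y(x')]=c_K\sum_{a<j}|x_{aj}-x'_{aj}|+O_K\big(|x|^2+|x'|^2\big), \tag{3}
$$

$$
\langle u_y-u_{y(x)}\rangle=\frac{c_K}{2}\sum_{a<j}x_{aj}^2+O_K\big(|x|^3\big). \tag{4}
$$

The proof is in Appendix A.2. Because the bounds hold for shifts of any size, they can be averaged over unbounded random shifts.

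**Uniform expansion.** Each of $V$, $W$ and $\epsilon_g$ is an average of (3), and $U$ is an average of (4). To state the result, set

$$
\mathcal B(\Delta)=\int_{\mathbb R}\Big[2\log\Big(2\cosh\big(s\sqrt{\Delta/2}\,\big)\Big)-1\Big]\varphi(s)\,ds,
\qquad
\Gamma_K=\frac{K(K-1)c_K}{\sqrt\pi}.
$$

**Theorem 3 (Boundary-layer expansion).** *Assume (A1)–(A7). For all $D>0$ and $\Delta\ge0$, with $\theta=\sqrt{1+\Delta}/D$,*

$$
\begin{aligned}
\dot D&=\frac{Kc_K\,\eta}{2D^2}\Big(\frac{\pi^2}{6}+\Delta\Big)+\eta\,O_K(\theta^3),\\[2pt]
\dot\Delta&=\frac{Kc_K}{D}\Big[\frac{\eta^2}{b}\mathcal B(\Delta)-2\eta\Delta\Big]+\eta\Big(\Delta+\frac\eta b\Big)O_K(\theta^2),\\[2pt]
\epsilon_g&=\Gamma_K\frac{\sqrt\Delta}{D}+O_K\Big(\frac{\Delta}{D^2}\Big),\\[2pt]
\mathcal L_g&=\frac{K(K-1)c_K}{2D}\Big(\frac{\pi^2}{6}+\Delta\Big)+O_K(D\theta^3).
\end{aligned}
$$

The proof is in Appendix A.3. For $\Delta\in[0,M]$ we have $\theta\le\sqrt{1+M}/D$. The remainders $\theta^3$, $\theta^2$ and $D\theta^3$ are then uniformly $o(D^{-2})$, $o(D^{-1})$ and $o(D^{-1})$. The statement therefore contains Theorem 3 of Kühn et al. (2026), including the factors $\eta$, $\eta(\Delta+\eta/b)$ and $\Delta$ in its remainders.

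**Size of the remainders.** Kühn et al. make no claim that their logarithmic bounds are sharp. One more Taylor term gives the true order for the alignment drift and the loss.

**Proposition 4 (Next order).** *Let $K\ge3$ and $d_K=\int\varphi^3\Phi^{K-3}>0$, and let $\zeta$ be the Riemann zeta function. The remainders of $\dot D$ and $\mathcal L_g$ in Theorem 3 are, respectively,*

$$
\eta\,\frac{K(K-2)\,d_K\,\zeta(3)}{3D^3}+\eta\,O_K(\theta^4)
\qquad\text{and}\qquad
\frac{K(K-1)(K-2)\,d_K\,\zeta(3)}{6D^2}+O_K(D\theta^4).
$$

The calculation is in Appendix A.4.

## 5 Exponents for fixed and decaying learning rates

To turn the expansion into learning curves, one must know that trajectories reach the regime of small $\theta$. Our estimates do not presuppose bounded $\Delta$, so they can be used for this step as well. Write $H(\alpha)=\int_0^\alpha\eta(s)\,ds$.

**Lemma 5 (Entry into the late-time regime).** *Suppose that $0\le\eta\le\eta_{\max}<\infty$ and $H(\alpha)\to\infty$. Along every solution of (2) in the half-plane $\Delta\ge0$, the variance $\Delta$ stays bounded and $D\to\infty$.*

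**Corollary 6 (Learning curves).** *Let $\eta(\alpha)=\eta_0(1+\alpha/\alpha_0)^{-\gamma}$, with $\eta_0,\alpha_0>0$ and $0\le\gamma<1$.*

*If $\gamma=0$, then $\Delta$ converges to the unique positive solution $\Delta_*$ of $2\Delta_*=(\eta_0/b)\mathcal B(\Delta_*)$. If $\gamma>0$, then $\Delta\sim(\log2-\tfrac12)\,\eta/b$, and we set $\Delta_*=0$. In both cases,*

$$
D^3\sim\frac{3Kc_K}{2}\Big(\frac{\pi^2}{6}+\Delta_*\Big)H(\alpha),\qquad
\epsilon_g\sim\Gamma_K\frac{\sqrt\Delta}{D}\asymp\alpha^{-(2+\gamma)/6},\qquad
\mathcal L_g\asymp\alpha^{-(1-\gamma)/3}.
$$

The case $\gamma=0$ is the one-third law. The proofs are in Appendices A.5 and A.6.

## 6 Discussion and scope

The sum over pairs of classes in Lemma 2 is the linear term of a Taylor expansion. Competition among three or more classes is of higher order and is absorbed in the remainder, so it needs no estimate of its own.

The constants also have a direct meaning. Let $w=\sqrt\Delta\,z+G$ be the total noise in a sampled prediction. Then $\pi^2/6+\Delta$ is the variance of $w_1$, and $\mathcal B(\Delta)+1$ is the mean of $|w_1-w_2|$. The loss depends on all of $w$, whereas the classification error depends only on its Gaussian part. Annealing removes that part and leaves the Gumbel part, which is why it separates the two exponents.

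We have kept $K$ fixed and have not tracked how the remainder constants grow with it. Soft labels, correlated inputs and learned features lie outside the model.

## A Proofs of the theoretical results

The results are proved in the order in which they were stated. Theorem 3 uses only Appendices A.1–A.3.

### A.1 Lemma 1: closure

Let $h_a=t_a-\bar t$. The pair $(u,h)$ is jointly Gaussian, $u$ is standard, and (A7) gives

$$
\langle h_au_j\rangle=D(\delta_{aj}-1/K),\qquad \langle h_ah_j\rangle=Q_{\rm eff}(\delta_{aj}-1/K).
$$

The vector with entries $h_a-D(u_a-\bar u)$ is therefore independent of $u$ and has covariance $\Delta(\delta_{aj}-1/K)$. Hence $\Delta\ge0$, and this vector has the law of $\sqrt\Delta\,(z_a-\bar z)_a$. A common offset of the logits changes neither $p$ nor their argmax. It also leaves $g\cdot t$ unchanged, because $\sum_ag_a=0$. This justifies (1).

With $\bar J=K^{-1}\sum_aJ_a$, we have

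$$
(K-1)ND=\sum_a(J_a-\bar J)\cdot T_a,\qquad (K-1)NQ_{\rm eff}=\sum_a|J_a-\bar J|^2 .
$$

An SGD step leaves $\bar J$ fixed. It changes these two sums by

$$
\frac\eta b\sum_ig^i\cdot u^i
\qquad\text{and}\qquad
\frac{2\eta}{b}\sum_ig^i\cdot t^i+\frac{\eta^2}{b^2}\sum_{i,i'}(g^i\cdot g^{i'})\frac{\xi^i\cdot\xi^{i'}}{N}.
$$

In the double sum, each term with $i=i'$ has mean tending to $\langle|g|^2\rangle$, since $|g|^2\le2$ and $|\xi|^2/N\to1$ in $L^1$. Each other term has mean $N^{-1}\sum_a|\langle g_a\xi\rangle|^2$, which is at most $2/N$ by Bessel's inequality. Thus

$$
(K-1)\dot D=\eta\langle g\cdot u\rangle,\qquad
(K-1)\dot\Delta=(K-1)(\dot Q_{\rm eff}-2D\dot D)=2\eta\sqrt\Delta\,\langle g\cdot z\rangle+\frac{\eta^2}{b}\langle|g|^2\rangle .
$$

Since $\partial g_a/\partial z_a=-\sqrt\Delta\,p_a(1-p_a)$, Gaussian integration by parts gives $\langle g\cdot z\rangle=-\sqrt\Delta\,V$. Finally, $|g|^2=2(1-p_y)-(1-|p|^2)$ gives $\langle|g|^2\rangle=2W-V$. This proves (2). ∎

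### A.2 Lemma 2: shifted winners

Put $m_{aj}=\min(x_{aj},x'_{aj})$. Apart from ties, class $a$ wins under both shifts exactly when $u_j<u_a+m_{aj}$ for every $j\ne a$. Conditioning on $u_a=s$ gives

$$
\begin{aligned}
\Pr[y(x)=y(x')=a]&=\int\varphi(s)\prod_{j\ne a}\Phi(s+m_{aj})\,ds\\
&=\frac1K+c_K\sum_{j\ne a}m_{aj}+O_K\big(|x|^2+|x'|^2\big).
\end{aligned} \tag{5}
$$

The second line is Taylor's theorem for the product in the variables $m_{aj}$, together with $\int\varphi\,\Phi^{K-1}=1/K$. The remainder bound holds for all $s$, $x$ and $x'$, because $\Phi$, $\Phi'$ and $\Phi''$ are bounded on $\mathbb R$.

Sum (5) over $a$. Since $m_{aj}+m_{ja}=-|x_{aj}-x'_{aj}|$, this proves (3).

For (4), the function $r\mapsto\max_a(u_a+rx_a)$ is continuous and piecewise linear, with slope $x_{y(rx)}$. Its values at $r=0$ and $r=1$ are $u_y$ and $u_{y(x)}+x_{y(x)}$. Therefore

$$
u_y-u_{y(x)}=\int_0^1\big(x_{y(x)}-x_{y(rx)}\big)\,dr . \tag{6}
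$$

Apply (5) with both shifts equal to $rx$, multiply by $x_a$, and sum over $a$. Using $x_ax_{aj}+x_jx_{ja}=x_{aj}^2$, we get

$$
\langle x_{y(rx)}\rangle=\bar x+r\,c_K\sum_{a<j}x_{aj}^2+O_K(|x|^3),\qquad 0\le r\le1 .
$$

Taking the mean of (6) now gives (4), because $\int_0^1(1-r)\,dr=\tfrac12$. ∎

### A.3 Theorem 3: boundary-layer expansion

**Softmax samples as shifted winners.** Let $G,G'\in\mathbb R^K$ have independent entries with distribution function $\exp(-e^{-s})$, independent also of $(u,z)$. For fixed $t$, conditioning on $t_a+G_a=s$ gives

$$
\Pr\big[\arg\max_j(t_j+G_j)=a\big]=\int e^{t_a-s}\exp\Big(-e^{-s}\sum_je^{t_j}\Big)ds=p_a .
$$

Set $w=\sqrt\Delta\,z+G$ and $w'=\sqrt\Delta\,z+G'$. Dividing the logits (1) by $D>0$, we may take

$$
Y=y(w/D),\qquad Y'=y(w'/D),\qquad \arg\max_at_a=y(\sqrt\Delta\,z/D). \tag{7}
$$

**Scalar moments.** The two-class case of the Gumbel identity shows that $G_{12}=G_1-G_2$ has the logistic distribution function $\sigma(s)=1/(1+e^{-s})$. Integrating tail probabilities and using $\sigma'=\sigma(1-\sigma)$ gives, for every real $q$,

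$$
\langle G_{12}^2\rangle=4\int_0^\infty\frac{s\,ds}{1+e^s}=\frac{\pi^2}{3},\qquad
\langle|G_{12}-G'_{12}|\rangle=2\int_{\mathbb R}\sigma(1-\sigma)=2,
$$

$$
\langle|q+G_{12}|\rangle=\log(1+e^{q})+\log(1+e^{-q})=2\log\big(2\cosh(q/2)\big).
$$

Since $\sqrt\Delta\,z_{12}\sim\mathcal N(0,2\Delta)$, it follows that

$$
\langle w_{12}^2\rangle=\frac{\pi^2}{3}+2\Delta,\quad
\langle|w_{12}-w'_{12}|\rangle=2,\quad
\langle|w_{12}|\rangle=\mathcal B(\Delta)+1,\quad
\langle|\sqrt\Delta\,z_{12}|\rangle=2\sqrt{\Delta/\pi}. \tag{8}
$$

**Drifts and classification error.** The shifts in (7) are independent of $u$. Condition on them, apply Lemma 2, and average. All $K(K-1)/2$ pairs contribute equally, and the remainders satisfy $\langle|w/D|^n\rangle=O_K(\theta^n)$ for $n\le4$ and $\langle|\sqrt\Delta\,z/D|^2\rangle=K\Delta/D^2$. With $\Lambda=K(K-1)c_K$, the four moments in (8) give, in order,

$$
\begin{aligned}
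U&=\frac{\Lambda}{2D^2}\Big(\frac{\pi^2}{6}+\Delta\Big)+O_K(\theta^3),
&\qquad V&=\frac{\Lambda}{D}+O_K(\theta^2),\\[2pt]
W&=\frac{\Lambda}{2D}\big(\mathcal B(\Delta)+1\big)+O_K(\theta^2),
&\qquad \epsilon_g&=\frac{\Lambda}{\sqrt\pi}\frac{\sqrt\Delta}{D}+O_K\Big(\frac{\Delta}{D^2}\Big).
\end{aligned} \tag{9}
$$

The last formula is the claim for the error. Substituting the other three into (2) gives the claims for $\dot D$ and $\dot\Delta$.

**Test loss.** Fix $u$, $z$ and $\Delta$ in (1). The loss $-\log p_y$ has $D$-derivative $-\sum_ap_a(u_y-u_a)=-g\cdot u\le0$. It tends to zero as $D\to\infty$ whenever $u$ has a unique largest entry, which holds almost surely. Tonelli's theorem and (9) give

$$
\mathcal L_g=\int_D^\infty U(D',\Delta)\,dD'=\frac{\Lambda}{2D}\Big(\frac{\pi^2}{6}+\Delta\Big)+O_K(D\theta^3). \tag{10}
$$

This completes the proof of Theorem 3. ∎

### A.4 Proposition 4: next order

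Take $x'=x$ in (5) and expand to second order, which is allowed because $\Phi'''$ is bounded. At the origin, the mixed second derivatives of the integral equal $d_K$. The pure ones equal $\int\varphi\varphi'\Phi^{K-2}=-(K-2)d_K/2$, by integration by parts.

A common offset does not change $y(x)$, so assume $\bar x=0$. The quadratic term in $\Pr[y(x)=a]$ is then

$$
\frac{d_K}{2}\Big[\Big(\sum_jx_{aj}\Big)^2-\frac K2\sum_jx_{aj}^2\Big]=\frac{Kd_K}{4}\big(Kx_a^2-|x|^2\big),
$$

with remainder $O_K(|x|^3)$. This adds $r^2(K^2d_K/4)\sum_ax_a^3$ to $\langle x_{y(rx)}\rangle$. By (6) and $\int_0^1(1-r^2)\,dr=\tfrac23$, the remainder in (4) for general $x$ is

$$
\frac{K^2d_K}{6}\sum_a(x_a-\bar x)^3+O_K(|x|^4).
$$

Now put $x=w/D$. The $w_a$ are i.i.d. Their third cumulant is that of a Gumbel variable, which is $2\zeta(3)$ because $\langle e^{sG_1}\rangle=\Gamma(1-s)$. Additivity of cumulants gives

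$$
\langle(w_a-\bar w)^3\rangle=2\zeta(3)\,\frac{(K-1)^3-(K-1)}{K^3}=2\zeta(3)\,\frac{(K-1)(K-2)}{K^2}.
$$

The remainder of $U$ in (9) is therefore $K(K-1)(K-2)d_K\zeta(3)/(3D^3)+O_K(\theta^4)$. Insert this into (2) and into the integral in (10). ∎

### A.5 Lemma 5: entry into the late-time regime

Like Kühn et al. (2026), we compare the two terms of $\dot\Delta$. Here the comparison follows from (9).

The functions $U$ and $V$ are continuous and strictly positive on $\mathbb R\times[0,\infty)$. In particular, $D$ never decreases. Put $\rho=\sqrt{1+D^2+\Delta}$.

The logits (1) have law $\mathcal N(0,(D^2+\Delta)I_K)$, so $V$ depends on $\rho$ alone. Taking $\Delta=0$ in (9) shows that $\rho V\to\Lambda$ as $\rho\to\infty$. Thus $\rho V$ is bounded below by a positive constant.

Next, $\rho W\le C_1\sqrt{1+\Delta}$ along the trajectory, for a constant $C_1$. By (8) and Cauchy–Schwarz, $\mathcal B(\Delta)+1\le2\sqrt{1+\Delta}$. If $D\ge\sqrt{1+\Delta}$, then (9) gives $W=O_K(\theta)$, and $\rho\le\sqrt2\,D$. If instead $D(0)\le D<\sqrt{1+\Delta}$, then $W\le1$ and $\rho^2\le(2+D(0)^2)(1+\Delta)$. The bound follows in both cases.

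Consequently $W\le C_2\sqrt{1+\Delta}\,V$ for a constant $C_2$, and (2) yields

$$
(K-1)\dot\Delta\le2\eta V\Big(\frac{C_2\,\eta_{\max}}{b}\sqrt{1+\Delta}-\Delta\Big).
$$

The right side is nonpositive once $\Delta$ exceeds a fixed level, so $\Delta$ is bounded. If $D$ were bounded too, $U$ would have a positive lower bound along the trajectory. Then (2) and $H\to\infty$ would force $D\to\infty$, a contradiction. ∎

### A.6 Corollary 6: learning curves

We use the tracking argument of Kühn et al. (2026) and treat both cases together. Lemma 5 and Theorem 3 give

$$
\frac{d}{d\alpha}D^3=\frac{3Kc_K}{2}\,\eta\Big(\frac{\pi^2}{6}+\Delta+o(1)\Big). \tag{11}
$$

Hence $D^3\asymp H\asymp\alpha^{1-\gamma}$, and the rate $\lambda=Kc_K\eta/D$ satisfies $\lambda\asymp\alpha^{-(1+2\gamma)/3}$. Because $\gamma<1$, we have $\int^\infty\lambda=\infty$ and $\dot\eta/\eta=o(\lambda)$. For $v=b\Delta/\eta$, Theorem 3 then gives

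$$
\dot v=\lambda\big[\mathcal B(\Delta)-2v+(1+v)\,o(1)\big].
$$

Since $\mathcal B(\Delta)$ is bounded along the trajectory, the bracket is eventually negative whenever $v$ exceeds a fixed level. Thus $v$ is bounded. With $\eta_\infty=\lim\eta(\alpha)$, we obtain

$$
\dot v=\lambda\,[f(v)+o(1)],\qquad f(v)=\mathcal B(\eta_\infty v/b)-2v .
$$

The function $f$ is concave, because $s\mapsto\log\cosh\sqrt s$ has the decreasing derivative $\tanh(\sqrt s)/(2\sqrt s)$. Also $f(0)=2\log2-1>0$, and $f(v)\to-\infty$ because $\mathcal B(\Delta)\le2\sqrt{1+\Delta}$. So $f$ has a single zero $v_*>0$, and it is positive below $v_*$ and negative above it.

Outside any neighborhood of $v_*$, the variable $v$ therefore eventually moves toward $v_*$ at a speed of at least a constant times $\lambda$. Since $\int^\infty\lambda=\infty$, we conclude that $v\to v_*$.

For $\gamma=0$ this says that $\Delta\to\Delta_*$. For $\gamma>0$ it says that $b\Delta/\eta\to\mathcal B(0)/2=\log2-\tfrac12$. Integrating (11) gives the law for $D$, and Theorem 3 gives the laws for $\epsilon_g$ and $\mathcal L_g$. ∎
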